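\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iprd}[1]{\langle #1\rangle}
\newcommand{\Lift}{\textup{\textsf{LiftAndExtend}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Kirszbraun Smoothing of Gaussian Fields\\ with Applications to Minimax Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much harder is Lipschitz regression with labels in $\R^b$ than with scalar labels, if the total noise variance is the same? We prove that on every fixed design in $\R^a$ the ratio of the two minimax risks is at most $\min\{b,(1+o(1))a\}$. As $a\to\infty$, this is optimal within a factor $4+o(1)$, and within $1+o(1)$ when $b/a$ tends to $0$ or $\infty$. The proof uses Kirszbraun's theorem to turn a Gaussian random field into a Lipschitz map, at a cost that does not depend on the sample size. The same tool determines the learning curve of \emph{scalar} Lipschitz functions on a high-dimensional sphere. For every sample size, their minimax squared risk equals Pinsker's value for the enclosing Sobolev ellipsoid, up to a factor $1+O(\sqrt{(\log a)/a})$.
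\end{abstract}

\section{Introduction.}

\paragraph{Regression.}
A Lipschitz function of $a$ variables can be learned from $n$ noisy examples with squared error of order $n^{-2/(a+2)}$, and no faster \cite{Stone}. This statement conceals constants that depend on the dimensions of the input and of the label. Every fixed number of outputs gives the same rate, so the effect of having many outputs lies entirely in these constants. In high dimension the rate also says little until $n$ is enormous.

\paragraph{Gaussian priors.}
The standard route to a sharp constant under squared loss is due to Pinsker \cite{Pinsker}. One matches a linear estimator with a Gaussian prior and checks that the prior is concentrated on the function class. For an ellipsoid there is one constraint to check. For the Lipschitz class there is a constraint for each pair of points, and a Gaussian field of the desired amplitude will typically violate some of them. Shrinking the field until all of them hold costs a factor that grows with $n$.

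\paragraph{Motivation and contribution.}
Zaichyk, Biess, Kontorovich and Makarychev \cite{ZBKM}, building on \cite{GKK}, proposed to learn a Lipschitz map $\R^a\to\R^b$ as one object, instead of as $b$ scalar functions. Their learner first \emph{smooths} the labels, moving them as little as possible to make them Lipschitz, and then predicts by Kirszbraun extension. Their generalization bound (for the unsquared loss) is $O(L/n^{1/(a+b+1)})$, which deteriorates with every additional output. This leads us to ask what the outputs really cost: \emph{by what factor can vector labels increase the minimax risk on a given set of inputs?}

We show that the answer is $\Theta(\min\{a,b\})$, and we find the leading constant when the two dimensions are far apart. Our method is to apply the smoothing operation of \cite{ZBKM} to the \emph{prior}. We leave the amplitude of the Gaussian field alone, repair its violated constraints by Kirszbraun extension, and show that the repair hardly changes the Bayes risk. For $b=1$ this converts a vector-valued Lipschitz map, which is easy to write down, into a nearly least favorable distribution on scalar Lipschitz functions.

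\paragraph{Related work.}
The closest general result is that of Juditsky and Nemirovski \cite{JN}. They show that linear estimators are nearly minimax over any intersection of elliptic cylinders, and the Lipschitz constraints on a finite design are of this form. Their approximation factor is at least logarithmic in the number of constraints, hence in $n$. Logarithmic factors also appear in the results for polytopes \cite{JZ} and type-2 bodies \cite{Neykov}. We use the duality of \cite{JN} between linear estimators and Gaussian priors, and replace their lower bound by one that is free of $n$ and has the right leading constant.

Liu \cite{Liu} obtains minimax rates for Lipschitz operators under product measures, and traces the difference between scalar and vector outputs to the amount of Dirichlet energy available. The same energy count appears in our upper bound on the sphere. Exact constants for H\"older classes are classical under the supremum loss \cite{Korostelev,Donoho}. Under squared loss on the sphere they are known for ellipsoids, in fixed \cite{Klemela} and in growing dimension \cite{Lu}. Staircase-shaped learning curves are familiar from kernel regression \cite{GMMM}. We are not aware of an earlier sharp learning curve for the Lipschitz class itself.

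Random projections have been combined with Kirszbraun's theorem for dimension reduction \cite{GK,MMR}, and modifying a function where its difference quotients are large is the idea of Lipschitz truncation \cite{AF}. We also use Gordon's comparison argument \cite{Gordon}, Talagrand's transportation inequality \cite{Talagrand}, and a standard application of Jensen's inequality to random designs (see, e.g., \cite{PWX}).

\paragraph{Main results.}
Theorem~\ref{thm:smooth} concerns a random Gaussian projection to $\R^b$ of a $1$-Lipschitz map on $\R^a$. It shows that, under any input distribution, the projection can be smoothed with negligible distortion to Lipschitz constant about $1+\sqrt{a/b}$. Theorem~\ref{thm:lower} deduces a minimax lower bound for every design, fixed or random.

Write $R_b$ for the minimax risk with $b$ outputs. Theorem~\ref{thm:price} answers our question: as $a\to\infty$, the supremum over fixed designs in $\R^a$ satisfies
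\[
(1-o(1))\frac{ab}{(\sqrt a+\sqrt b)^2}\ \le\ \sup\frac{R_b}{R_1}\ \le\ \min\bigl\{b,\ a+O(\sqrt{a\log a})\bigr\}.
\]

Finally, Theorem~\ref{thm:sphere} treats $n$ independent uniform inputs on the sphere $\mathbb S^d$. For a fixed Lipschitz constant $L$ and noise level, and for $b=o(d)$, it gives $R_b$ within a factor $1+o(1)$, uniformly in $n$. For example, with scalar labels and $d\to\infty$,
\[
R_1\sim\frac{L^2}{\lfloor\gamma\rfloor d}\quad\text{if } n=d^{\gamma},\ 1<\gamma\notin\mathbb N,
\qquad
R_1\sim\Bigl(\frac{eL}{d}\Bigr)^2n^{-2/(d+2)}\quad\text{if }\frac{\ln n}{d}\to\infty .
\]

\section{Formal setup.}\label{sec:setup}

\paragraph{Input space.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $\mu$ be a probability measure with compact support $X\subset\R^a$, and put $\|f\|_\mu^2=\int\|f\|^2d\mu$. The \emph{local width} of $X$ is
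\[
w=\sup_{x\in X,\ r>0}\ \frac1r\,\E\sup_{x'\in X,\ \|x'-x\|\le r}\iprd{g,x'-x},\qquad g\sim N(0,I_a).
\]
Always $w\le\sqrt a$. The usual maximal and chaining inequalities also give $w\le\sqrt{2\ln|X|}$ and $w=O(\sqrt{1+\operatorname{ddim}X})$, where $\operatorname{ddim}$ is the doubling dimension.

\paragraph{Kirszbraun theorem.}
An $L$-Lipschitz map from a subset of a Euclidean space into another Euclidean space has an $L$-Lipschitz extension to the whole space \cite{Kirszbraun}. Thus it does not matter whether our maps are defined on $X$ or on $\R^a$. Let $\F_L$ be the class of $L$-Lipschitz maps into $\R^b$. The \emph{smoothing distortion} of $\theta\in L^2(\mu;\R^b)$ is
\[
\Phi_L(\theta)=\min_{f\in\F_L}\|f-\theta\|_\mu^2 .
\]
For an empirical measure, this is the optimum of the smoothing program of \cite{ZBKM}, divided by $n$. By the Arzel\`a--Ascoli theorem, $\F_L$ is a closed convex subset of $L^2(\mu;\R^b)$ on which $L^2$ convergence implies uniform convergence on $X$. Hence the minimizer is unique on $X$ and depends continuously on $\theta$.

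\paragraph{Learning problem.}
A \emph{design} is a random tuple $(x_1,\dots,x_n)$ whose $n$ marginal laws have average $\mu$. In a \emph{fixed design} the $x_i$ are distinct deterministic points and $\mu$ is their empirical measure. In an \emph{i.i.d.\ design} they are drawn independently from $\mu$. The learner sees the pairs $(x_i,y_i)$, where
\[
y_i=f(x_i)+\xi_i,\qquad \xi_i\sim N(0,\sigma^2I_b/b),
\]
and the $\xi_i$ are independent of each other and of the design. The total noise variance is therefore $\sigma^2>0$ for every $b$. We put $\tau=\sigma^2/n$ and
\[
R_b=\inf_{\hat f}\sup_{f\in\F_L}\E\|\hat f-f\|_\mu^2 ,
\]
where the infimum is over all estimators, which may be randomized and may depend on $\mu,L,\sigma$.

\paragraph{Gaussian value.}
For a Lipschitz map $F:X\to\R^m$, let $s_1,\dots,s_m$ be the eigenvalues of $\int FF^\top d\mu$, and set
\[
\varphi(F)=\sum_{j=1}^m\frac{\tau s_j}{\tau+s_j},\qquad
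V(\ell)=\sup\{\varphi(F):\ m\ge1,\ F\text{ is $\ell$-Lipschitz}\}.
\]
The quantity $V$ does not involve $b$. Replacing $F$ by $F/\Lambda$ shows that
\begin{equation}\label{eq:scale}
V(L/\Lambda)\ge V(L)/\Lambda^2\qquad(\Lambda\ge1).
\end{equation}

\section{Minimax bounds}

\paragraph{Overview.}
Let $F:X\to\R^m$ be Lipschitz, and let $G$ be a $b\times m$ matrix with independent $N(0,1/b)$ entries. The field $GF$ satisfies the Lipschitz constraints of $F$ in mean square, and its Bayes risk is at least $\varphi(F)$. We first smooth this field, then show that the smoothed field is almost as hard to learn, and finally compare the result with a linear estimator. The three Gaussian inequalities that we need are stated in Appendix~\ref{app:gauss}.

\subsection{Smoothing a Gaussian field}

\paragraph{Problem statement.}
We seek a Lipschitz constant at which $GF$ has small distortion, regardless of $m$, of the number of points in $X$, and of the number of scales on which they lie. The constant $1+\sqrt{a/b}$ is the natural target, since this is the approximate operator norm of $G$ when $F$ is the identity.

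\begin{theorem}\label{thm:smooth}
Let $F:X\to\R^m$ be $\ell$-Lipschitz, let $0<\delta\le1$ and $u\ge1$, and put $\Lambda=(1+\delta)^{3/2}\bigl(1+(w+u)/\sqrt b\bigr)$. Then
\[
\E\,\Phi_{\Lambda\ell}(GF)\le\frac{40\,e^{-u^2/2}}{b\,\delta^2}\,\|F\|_\mu^2 .
\]
\end{theorem}

\paragraph{Analysis.}
By scaling, take $\ell=1$. Suppose first that $X=\{z_1,\dots,z_N\}$ is finite, and write $F_i=F(z_i)$, $\theta_i=GF_i$ and $\lambda=1+(w+u)/\sqrt b$. Algorithm~\ref{alg:lift} charges each violated constraint to the endpoint at which $\|F\|$ is larger. This choice will make the sum over scales converge. It then moves each charged point into a private orthogonal direction, far enough to remove the violations.

\begin{algorithm}[h]
\caption{\Lift}\label{alg:lift}
\begin{algorithmic}[1]
\Require points $z_i$, vectors $F_i$ and labels $\theta_i$ for $i\in[N]$; parameters $\lambda,\delta$
\State \textbf{let} $K=(1+\delta)\lambda$
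\State \textbf{let} $t_j=\max\{\|\theta_i-\theta_j\|-K\|z_i-z_j\|:\ \|F_i\|\le\|F_j\|\}$ for every $j$
\State \textbf{let} $\tilde z_j=\bigl(z_j,\frac{t_j}{K\sqrt\delta}\mathbf e_j\bigr)\in\R^a\times\R^N$, where $\mathbf e_j$ is the $j$th unit vector
\State \textbf{extend} $\tilde z_j\mapsto\theta_j$ to a $K\sqrt{1+\delta}$-Lipschitz map $\psi:\R^a\times\R^N\to\R^b$
\State \textbf{return} $f=\psi(\cdot,0)$
\end{algorithmic}
\end{algorithm}

Taking $i=j$ on line 2 shows that $t_j\ge0$. For $i\ne j$ we have
\begin{align*}
\|\theta_i-\theta_j\|^2&\le\bigl(K\|z_i-z_j\|+\max\{t_i,t_j\}\bigr)^2\\
&\le(1+\delta)K^2\|z_i-z_j\|^2+(1+1/\delta)(t_i^2+t_j^2)
=(1+\delta)K^2\|\tilde z_i-\tilde z_j\|^2 .
\end{align*}
So Kirszbraun's theorem provides the extension on line 4. The output is $\Lambda$-Lipschitz, and
\begin{equation}\label{eq:move}
\|f(z_j)-\theta_j\|^2=\|\psi(z_j,0)-\psi(\tilde z_j)\|^2\le 2t_j^2/\delta .
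\end{equation}
It remains to bound the charges.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Fix $j$ and put $H=\|F_j\|$. If $H=0$ then $t_j=0$, so assume $H>0$. For $r>0$ define
\[
I_r=\{i:\ \|F_i\|\le H,\ \|z_i-z_j\|\le r\},\qquad Z_r=\max_{i\in I_r}\|G(F_i-F_j)\| .
\]
The vectors $h_i=F_i-F_j$, $i\in I_r$, have norm at most $\rho=\min\{r,2H\}$. The variable $\sqrt b\,Z_r$ is the supremum of the Gaussian process $\sqrt b\iprd{v,Gh_i}$ over $i\in I_r$ and unit vectors $v\in\R^b$. The increments of this process have variance
\[
\|vh_i^\top-v'h_{i'}^\top\|^2=\|h_i-h_{i'}\|^2+\iprd{h_i,h_{i'}}\|v-v'\|^2\le\|z_i-z_{i'}\|^2+r^2\|v-v'\|^2 .
\]
Compare it with $\iprd{g,z_i-z_j}+r\iprd{g',v}$, where $g,g'$ are independent standard Gaussian vectors. Theorem~\ref{thm:SF} gives $\E Z_r\le r(1+w/\sqrt b)=\lambda r-ur/\sqrt b$.

Also, $Z_r$ is a $(\rho/\sqrt b)$-Lipschitz function of the standard Gaussian matrix $\sqrt b\,G$. By Theorem~\ref{thm:conc}, for $t\ge0$,
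\[
\Pr(Z_r>\lambda r+t)\le e^{-u^2r^2/(2\rho^2)}\,e^{-bt^2/(2\rho^2)} .
\]
Integrating against $2t\,dt$, we get
\begin{equation}\label{eq:onescale}
\E(Z_r-\lambda r)_+^2\le\frac{2\rho^2}{b}\,e^{-u^2r^2/(2\rho^2)} .
\end{equation}

Let $r_k=2H(1+\delta)^k$ for $k\in\mathbb Z$. If $r_{k-1}<\|z_i-z_j\|\le r_k$, then $K\|z_i-z_j\|\ge\lambda r_k$. Hence $t_j^2\le\sum_k(Z_{r_k}-\lambda r_k)_+^2$. In \eqref{eq:onescale} we have $\rho=r_k$ for $k\le0$. For $k\ge1$ we have $\rho=2H$ and $r_k^2/\rho^2\ge1+2k\delta$. Therefore
\begin{align*}
\E t_j^2&\le\frac{8H^2}{b}e^{-u^2/2}\Bigl(\sum_{k\le0}(1+\delta)^{2k}+\sum_{k\ge1}e^{-u^2k\delta}\Bigr)\\
&\le\frac{8H^2}{b}e^{-u^2/2}\Bigl(1+\frac1{2\delta}+\frac1\delta\Bigr)
\le\frac{20\,e^{-u^2/2}}{b\,\delta}\|F_j\|^2 .
\end{align*}
Inserting this into \eqref{eq:move} and integrating against $\mu$ proves the theorem for finite $X$.

For general $X$, let $\mu'$ be the image of $\mu$ under a nearest-point map to a finite $\eta$-net in $X$. The net has local width at most $w$. For every $f\in\F_\Lambda$,
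\[
\|f-GF\|_\mu\le\|f-GF\|_{\mu'}+\eta(\Lambda+\|G\|),\qquad \|F\|_{\mu'}\le\|F\|_\mu+\eta .
\]
Apply the finite case to $\mu'$ and let $\eta\to0$.
\end{proof}

\subsection{Lower bound}

\paragraph{Problem statement.}
We wish to use the smoothed field as a prior. Smoothing is nonlinear, and the small changes that it makes to the labels could reveal information about $G$. We must show that this does not help the learner.

\begin{theorem}\label{thm:lower}
For every design, every $b\ge1$ and every $0<\eps\le1/2$,
\[
R_b\ge(1-\eps)\,V(L/\Lambda_b),\qquad
\Lambda_b=(1+\eps)\Bigl(1+\frac{w+7\sqrt{\ln(1/\eps)}}{\sqrt b}\Bigr).
\]
\end{theorem}

\paragraph{Analysis.}
We first limit the amplitude of the prior. Let $F^0$ be $(L/\Lambda_b)$-Lipschitz with $\varphi(F^0)>0$. Rotate its range so that its coordinates are orthogonal in $L^2(\mu)$, and discard those that vanish on $X$. Put $M=2/\eps$, and scale down each coordinate whose squared norm exceeds $M\tau$ until it equals $M\tau$. The resulting map $F$ is still $(L/\Lambda_b)$-Lipschitz, and $D=\int FF^\top d\mu=\diag(s_j)$ has $0<s_j\le M\tau$. Comparing term by term,
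\begin{equation}\label{eq:trunc}
\varphi(F)\ge\frac{M}{M+1}\varphi(F^0)\ge(1-\eps/2)\varphi(F^0),\qquad \|F\|_\mu^2\le(M+1)\varphi(F).
\end{equation}

Let $f_G$ be the element of $\F_L$ nearest to $GF$, and let $\Delta^2=\E\|f_G-GF\|_\mu^2$. Apply Theorem~\ref{thm:smooth} with $\delta=\eps/2$ and $u=7\sqrt{\ln(1/\eps)}$, noting that $(1+\delta)^{3/2}\le1+\eps$. Since $(1+\sqrt M)^2\le2(M+1)$ and $M+1\le5/(2\eps)$,
\begin{equation}\label{eq:Delta}
(1+\sqrt M)^2\Delta^2\le2000\,\eps^{-4}\eps^{49/2}\varphi(F)\le(\eps/4)^2\varphi(F).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $G$ independently of the design $\mathbf x$ and the noise. Consider two joint laws of $(G,\mathbf x,\mathbf y)$. Under $P$ the labels are $y_i=GF(x_i)+\xi_i$, and under $Q$ they are $y_i=f_G(x_i)+\xi_i$. Then
\begin{equation}\label{eq:KL}
\KL(Q\|P)=\frac{b}{2\sigma^2}\,\E\sum_{i=1}^n\|f_G(x_i)-GF(x_i)\|^2=\frac{b\Delta^2}{2\tau}.
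\end{equation}

Write $GF=BU$, where $B=GD^{1/2}$ and $U=D^{-1/2}F$. The coordinates of $U$ are orthonormal in $L^2(\mu)$. Under $P$, given $(\mathbf x,\mathbf y)$, the $b$ rows of $B$ are independent Gaussian vectors with covariance $C_{\mathbf x}/b$, where
\[
C_{\mathbf x}=\Bigl(D^{-1}+\sigma^{-2}\sum_iU(x_i)U(x_i)^\top\Bigr)^{-1}\preceq D\preceq M\tau I .
\]
The trace of the inverse is convex on positive definite matrices, so
\[
\E\tr C_{\mathbf x}\ge\tr(D^{-1}+\tau^{-1}I)^{-1}=\varphi(F).
\]

Let $W(\mathbf x,\mathbf y)$ be the $2$-Wasserstein distance between the conditional laws of $B$ under $Q$ and under $P$. Apply Theorem~\ref{thm:T2} conditionally and average under $Q$. By the chain rule for relative entropy and \eqref{eq:KL},
\[
\E_QW^2\le\frac{2M\tau}{b}\KL(Q\|P)=M\Delta^2 .
\]

Now take any estimator $\hat f$. By convexity of the loss we may assume that it is not randomized. For fixed $(\mathbf x,\mathbf y)$, the function $B\mapsto\|\hat f-BU\|_\mu$ is $1$-Lipschitz. Its conditional second moment under $P$ is at least the total conditional variance of $B$, which is $\tr C_{\mathbf x}$. Hence
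\[
\sqrt{\tr C_{\mathbf x}}\le\bigl(\E_Q[\|\hat f-GF\|_\mu^2\mid\mathbf x,\mathbf y]\bigr)^{1/2}+W .
\]
Take $L^2(Q)$ norms, and then replace $GF$ by $f_G$ at an additional cost $\Delta$:
\[
\sqrt{\varphi(F)}\le\bigl(\E_Q\|\hat f-f_G\|_\mu^2\bigr)^{1/2}+(1+\sqrt M)\Delta .
\]
Under $Q$ the labels are generated by $f_G\in\F_L$, so the expectation on the right is at most the worst-case risk of $\hat f$. By \eqref{eq:Delta} and \eqref{eq:trunc},
\[
R_b\ge(1-\eps/4)^2(1-\eps/2)\varphi(F^0)\ge(1-\eps)\varphi(F^0).
\]
Take the supremum over $F^0$.
\end{proof}

\subsection{The price of vector labels}

\paragraph{Problem statement.}
Let $\Pi(a,b)$ be the supremum of $R_b/R_1$ over all $n$, all fixed designs of $n$ points in $\R^a$, and all $L,\sigma>0$. A one-point design has $R_b=\sigma^2$ for every $b$, so $\Pi(a,b)\ge1$.

\begin{theorem}\label{thm:price}
For all $a,b\ge1$,
\[
\Pi(a,b)\le\min\bigl\{b,\ a+O(\sqrt{a\ln(2a)})\bigr\},
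\]
and every fixed design has $R_b=O(1+w^2)R_1$. Conversely, as $a\to\infty$, uniformly in $b$,
\[
\Pi(a,b)\ge(1-o(1))\frac{ab}{(\sqrt a+\sqrt b)^2}.
\]
In particular, $\Pi(a,b)=\Theta(\min\{a,b\})$.
\end{theorem}

\paragraph{Analysis.}
We need an estimator whose risk is bounded independently of $b$. The following is the duality of \cite{Pinsker,JN}, specialized to Lipschitz constraints. A proof is given in Appendix~\ref{app:dual}.

\begin{proposition}\label{prop:dual}
For every fixed design there are edge weights $\nu_{ij}\ge0$, independent of $b$ and of the labels, with the following property. If $\Lap_\nu$ is their graph Laplacian and $A=(I-\Lap_\nu^{1/2})_+$, then the estimator $\hat f(x_i)=\sum_jA_{ij}y_j$ has risk at most $V(L)$ on $\F_L$.
\end{proposition}

Together with Theorem~\ref{thm:lower} and \eqref{eq:scale}, this gives, on every fixed design,
\begin{equation}\label{eq:sandwich}
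R_b\le V(L)\le\frac{\Lambda_b^2}{1-\eps}\,R_b .
\end{equation}
Thus this filter is minimax within a factor $O(1+w^2/b)$, however large $n$ is.

\begin{proof}[Proof of Theorem~\ref{thm:price}, upper bounds]
Each coordinate of $f\in\F_L$ is $L$-Lipschitz and is observed with noise variance $\sigma^2/b\le\sigma^2$. Adding artificial noise and estimating the coordinates separately gives $R_b\le bR_1$. Next, use the left side of \eqref{eq:sandwich} with $b$ outputs and the right side with one output:
\[
R_b\le\frac{(1+\eps)^2}{1-\eps}\Bigl(1+w+7\sqrt{\ln(1/\eps)}\Bigr)^2R_1 .
\]
The choice $\eps=1/2$ gives the factor $O(1+w^2)$. The choice $\eps=1/(2a)$, with $w\le\sqrt a$, gives $a+O(\sqrt{a\ln(2a)})$.
\end{proof}

The lower bound on $\Pi$ is proved at the end of the next section.

\section{Learning curves on the sphere}

Let $\mu$ be the uniform measure on the unit sphere $\mathbb S^d\subset\R^a$, where $d=a-1\ge2$. We recall the standard facts about spherical harmonics \cite[Chapters 2 and 3]{AH}. The harmonics of degree $k$ have Laplace eigenvalue $\lambda_k=k(k+d-1)$, and their dimensions $N_k$ satisfy
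\[
D_k:=\sum_{j\le k}N_j=\binom{d+k}{d}+\binom{d+k-1}{d}.
\]
Let $U_k:\mathbb S^d\to\R^{N_k}$ list an orthonormal basis of degree $k$. Then $\iprd{U_k(x),U_k(x')}=N_kP_k(\iprd{x,x'})$, where the polynomial $P_k$ satisfies $P_k(1)=1$ and $|P_k'|\le\lambda_k/d$ on $[-1,1]$. Consequently,
\begin{equation}\label{eq:harm}
\|U_k(x)\|^2=N_k,\qquad\|U_k(x)-U_k(x')\|^2\le\frac{N_k\lambda_k}{d}\|x-x'\|^2 .
\end{equation}
Pinsker's value for the Sobolev ellipsoid $\int\|\nabla f\|^2d\mu\le E$ is
\[
S(E)=\min_{\omega>0}\Bigl\{\frac E{\omega^2}+\tau\sum_{k\ge0}N_k\Bigl(1-\frac{\sqrt{\lambda_k}}{\omega}\Bigr)_+^2\Bigr\}.
\]
Note that $S(E)\ge\tau$, and that $S(cE)\ge cS(E)$ for $0<c\le1$.

\paragraph{Results.}
Put $p=\min\{d,b\}$ and $q=\max\{d,b\}$.

\begin{theorem}\label{thm:sphere}
There is an absolute constant $C$ such that, for the i.i.d.\ design on $\mathbb S^d$ and all $n,b\ge1$ and $L,\sigma>0$,
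\[
\Bigl(1+\sqrt{\frac pq}+C\sqrt{\frac{\ln q}{q}}\Bigr)^{-2}\ \le\ \frac{R_b}{S(pL^2)}\ \le\ \Bigl(1+\frac{2L}{\sigma}\sqrt{\frac pd}\Bigr)^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:scalar}
Fix $L,\sigma>0$ and let $d\to\infty$. Then $R_1=\bigl(1+O(\sqrt{(\ln d)/d})\bigr)S(L^2)$, uniformly in $n\ge1$. In particular:
\begin{enumerate}
\item If $n=d^{\gamma+o(1)}$ for a non-integer $\gamma>1$, then $R_1\sim L^2/(\lfloor\gamma\rfloor d)$.
\item If $(\ln n)/d\to(1+t)\ln(1+t)-t\ln t$ for some $t>0$, then $R_1\sim L^2/(t(1+t)d^2)$.
\item If $(\ln n)/d\to\infty$, then $R_1\sim(eL/d)^2\,n^{-2/(d+2)}$.
\end{enumerate}
\end{corollary}

\paragraph{Analysis.}
Pinsker's least favorable variances can be realized by a vector-valued Lipschitz map. Given $\ell>0$, choose $\omega$ by continuity so that the numbers $s_k=\tau(\omega/\sqrt{\lambda_k}-1)_+$, $k\ge1$, satisfy $\sum_{k\ge1}N_k\lambda_ks_k=d\ell^2$. Only finitely many are nonzero. For any $s_0>0$, the map $F=(\sqrt{s_k}\,U_k)_{k\ge0}$ is $\ell$-Lipschitz by \eqref{eq:harm}. Put $\alpha_k=(1-\sqrt{\lambda_k}/\omega)_+$. As $s_0\to\infty$,
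\[
\varphi(F)\to\tau\sum_kN_k\alpha_k=\tau\sum_kN_k\alpha_k(1-\alpha_k)+\tau\sum_kN_k\alpha_k^2=\frac{d\ell^2}{\omega^2}+\tau\sum_kN_k\alpha_k^2 .
\]
Therefore
\begin{equation}\label{eq:VS}
V(\ell)\ge S(d\ell^2).
\end{equation}
For scalar labels, the factor $d$ gained here cancels the factor $\Lambda_1^2\approx d$ lost in smoothing.

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
For the lower bound, use Theorem~\ref{thm:lower} with $\eps=1/q$. Since $w\le\sqrt d+1$ and $pq=db$,
\[
\frac{p\Lambda_b^2}{d}\le\kappa:=\Bigl(1+\frac1q\Bigr)^2\Bigl(1+\sqrt{\frac pq}+\frac{1+7\sqrt{\ln q}}{\sqrt q}\Bigr)^2 .
\]
By \eqref{eq:VS},
\[
R_b\ge(1-1/q)\,S(dL^2/\Lambda_b^2)\ge(1-1/q)\,S(pL^2)/\kappa,
\]
which has the stated form.

For the upper bound, expand $f\in\F_L$ as $\sum_kc_kU_k$, where $c_k$ is a $b\times N_k$ matrix. Almost everywhere, the tangential derivative of $f$ has rank at most $p$ and operator norm at most $L$. Thus
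\begin{equation}\label{eq:energy}
\sum_k\lambda_k\|c_k\|^2\le pL^2 .
\end{equation}
Put $v=pL^2/(d\sigma^2)$ and $Y_i=y_i-c_0$, taking $U_0=1$. Since $\lambda_1=d$, we have $T:=\E\|Y_i\|^2\le\sigma^2(1+v)$. The constant estimator $\bar y=\frac1n\sum_iy_i$ has risk at most
\begin{equation}\label{eq:mean}
T/n+v\sigma^2\le(1+v+nv)\,S(pL^2).
\end{equation}

For $n\ge2$ and $k\ge1$, estimate $c_k$ by the sample covariance
\[
\hat c_k=\frac1{n-1}\sum_i(y_i-\bar y)U_k(x_i)^\top
=\frac1n\sum_iY_iU_k(x_i)^\top-\frac1{n(n-1)}\sum_{i\ne j}Y_jU_k(x_i)^\top .
\]
Both $Y_i$ and $U_k(x_i)$ are centered, so $\hat c_k$ is unbiased and the last two sums are uncorrelated. Using $\|U_k\|^2=N_k$,
\[
\E\|\hat c_k-c_k\|^2=\frac{N_kT-\|c_k\|^2}{n}+\frac{N_kT+\|c_k\|^2}{n(n-1)}\le\frac{N_kT}{n-1}.
\]
Let $\omega$ attain $S(pL^2)$, let $\alpha_k=(1-\sqrt{\lambda_k}/\omega)_+$, and set $\hat f=\bar y+\sum_{k\ge1}\alpha_k\hat c_kU_k$. Since $(1-\alpha_k)^2\le\lambda_k/\omega^2$, inequality \eqref{eq:energy} bounds the risk of $\hat f$ by
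\begin{equation}\label{eq:series}
\frac{pL^2}{\omega^2}+\frac{T}{n-1}\sum_{k\ge0}N_k\alpha_k^2\le(1+v)(1+2/n)\,S(pL^2).
\end{equation}
For $n\ge2$, the smaller of the factors in \eqref{eq:mean} and \eqref{eq:series} is at most $1+v+\sqrt{2v(1+v)}$. For $n=1$, the factor in \eqref{eq:mean} is $1+2v$. Both are at most $(1+2\sqrt v)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
The first claim is Theorem~\ref{thm:sphere} with $b=1$. For every $k\ge1$,
\[
\Bigl(\frac{\lambda_k}{L^2}+\frac1{\tau D_k}\Bigr)^{-1}\le S(L^2)\le\frac{L^2}{\lambda_k}+\tau D_{k-1}.
\]
For the right side take $\omega^2=\lambda_k$. For the left side, bound the sum defining $S$ from below by $D_k(1-\sqrt{\lambda_k}/\omega)_+^2$ and minimize over $\omega$. Thus $S(L^2)\le(1+o(1))L^2/\lambda_k$ if $\tau\lambda_kD_{k-1}\to0$, and $S(L^2)\ge(1-o(1))L^2/\lambda_k$ if $\tau\lambda_kD_k\to\infty$.

In case 1, both conditions hold for $k=\lfloor\gamma\rfloor$, because $\lambda_k\sim kd$ and $D_k=\Theta(d^k)$. In cases 2 and 3, fix $0<\eta<1$ and take $k=\lceil(1\pm\eta)k^*\rceil$, where $k^*=td$ and $k^*=(d/e)n^{1/(d+2)}$, respectively. By Stirling's formula, $(\ln D_k)/d\to(1+s)\ln(1+s)-s\ln s$ when $k/d\to s>0$, and this limit is strictly increasing in $s$. Likewise $D_k=((e+o(1))k/d)^d$ when $k/d\to\infty$. In both cases, $\tau\lambda_kD_k$ tends to $0$ for the minus sign and to $\infty$ for the plus sign. Let $\eta\to0$.
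\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}, lower bound]
Fix $k\ge1$, and set $L=1$ and $\tau=d^{-k-1/2}$. Take fixed designs on $\mathbb S^d$ whose empirical measures $\mu_n$ converge weakly to $\mu$, with $\sigma^2=n\tau$. We let $n\to\infty$ first; the terms $o(1)$ below refer to $d\to\infty$.

For scalar labels, fit a polynomial of degree less than $k$ by least squares. The risk is at most $\|f-f_{<k}\|_{\mu_n}^2+\tau D_{k-1}$, where $f_{<k}=\sum_{j<k}c_jU_j$. The functions $f-f_{<k}$, $f\in\F_1$, are uniformly bounded and equicontinuous, so their $L^2(\mu_n)$ norms converge uniformly to their $L^2(\mu)$ norms. By \eqref{eq:energy},
\[
\limsup_nR_1\le\frac1{\lambda_k}+\tau D_{k-1}=\frac{1+o(1)}{kd}.
\]

For vector labels, take $F=\sqrt s\,U_{k+1}$ with $s=d/(N_{k+1}\lambda_{k+1})$. It is $1$-Lipschitz by \eqref{eq:harm}, and $s=O(d^{-k-1})=o(\tau)$. The value $\varphi(F)$ computed under $\mu_n$ converges to its value under $\mu$, which is
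\[
\frac{N_{k+1}\tau s}{\tau+s}=\frac{1-o(1)}{k+1}.
\]
Inequality \eqref{eq:sandwich} with $\eps=1/(2a)$ now gives, uniformly in $b$,
\[
\liminf_nR_b\ge\frac{1-o(1)}{k+1}\cdot\frac{b}{(\sqrt a+\sqrt b)^2}.
\]
Hence $\Pi(a,b)\ge(1-o(1))\frac{k}{k+1}\frac{ab}{(\sqrt a+\sqrt b)^2}$, and $k$ was arbitrary.
\end{proof}

\section{Discussion and Conclusions}

At a fixed total noise level, the worst-case cost of additional outputs grows linearly until their number is comparable to the input dimension, and then stops growing. The results also indicate when it pays to treat the outputs jointly. For $b\le d$, the upper bound in Theorem~\ref{thm:sphere} uses only \eqref{eq:energy}, which remains true if each coordinate of $f$ is separately $L$-Lipschitz. So on the sphere, with $b=o(d)$ and $L/\sigma$ bounded, the joint Lipschitz constraint improves the minimax risk by only a factor $1+o(1)$. For $b>d$ it caps the energy at $dL^2$, where separate constraints would allow $bL^2$.

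Two questions are left open. When $a$ and $b$ are large and comparable, our bounds on $\Pi(a,b)$ differ by a factor of up to $4$, and we do not know the true constant. When both dimensions are small, our bounds hold only up to absolute constants; in particular, they do not give the exact minimax constant for scalar functions of a fixed number of variables.

\appendix

\section{Gaussian inequalities}\label{app:gauss}

\begin{theorem}[Sudakov--Fernique; {\cite[Theorem 7.2.11]{Vershynin}}]\label{thm:SF}
Let $(A_t)$ and $(B_t)$ be centered separable Gaussian processes with $\E(A_s-A_t)^2\le\E(B_s-B_t)^2$ for all $s,t$. Then $\E\sup_tA_t\le\E\sup_tB_t$.
\end{theorem}

\begin{theorem}[Gaussian concentration; {\cite[Theorem 5.6]{BLM}}]\label{thm:conc}
If $Z$ is a $c$-Lipschitz function of a standard Gaussian vector, then $\Pr(Z\ge\E Z+t)\le e^{-t^2/(2c^2)}$ for all $t\ge0$.
\end{theorem}

\begin{theorem}[Talagrand \cite{Talagrand}]\label{thm:T2}
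Let $P$ be a nondegenerate Gaussian measure on a Euclidean space, with covariance at most $cI$. Then every probability measure $Q$ satisfies $W_2(Q,P)^2\le2c\KL(Q\|P)$.
\end{theorem}

Talagrand states the last result for the standard Gaussian measure. The form above follows by an affine change of variables.

\section{The Laplacian filter}\label{app:dual}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Put $\beta_{ij}=L^2\|x_i-x_j\|^2/n$, which is positive for $i\ne j$. The set
\[
\mathcal K=\{K\succeq0:\ K_{ii}+K_{jj}-2K_{ij}\le\beta_{ij}\text{ for all }i<j\}
\]
consists of the matrices $K=\frac1n(\iprd{F(x_i),F(x_j)})_{ij}$ of $L$-Lipschitz maps $F$ into Euclidean spaces. Such a $K$ has the same nonzero eigenvalues as $\int FF^\top d\mu$, so we may write $\varphi(K)$ for $\varphi(F)$. The estimator with matrix $A$, at a target with matrix $K$, has risk
\[
\Psi(A,K)=\tr\bigl((I-A)K(I-A)^\top\bigr)+\tau\|A\|^2 .
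\]

Consider only matrices with $A\mathbf 1=\mathbf 1$. For these we may center $F$, and so restrict $K$ to the compact convex set $\mathcal K_0=\{K\in\mathcal K:K\mathbf 1=0\}$. For $K\in\mathcal K_0$, the choice $A=\mathbf 1\mathbf 1^\top/n+K(K+\tau I)^{-1}$ gives
\[
\Psi(A,K)=\tau+\varphi(K)=\lim_{t\to\infty}\varphi(K+t\mathbf 1\mathbf 1^\top)\le V(L).
\]
The function $\Psi$ is convex and coercive in $A$, and affine in $K$. By the minimax theorem, a single matrix $A^*$ has $\Psi(A^*,K)\le V(L)$ for all $K\in\mathcal K$.

Let $B=I-A^*$. The semidefinite program $\sup_{K\in\mathcal K}\tr(KB^\top B)$ is strictly feasible and has a finite value. By strong duality, this value equals $\sum_{i<j}\nu_{ij}\beta_{ij}$ for some $\nu\ge0$ with $B^\top B\preceq\Lap_\nu$. Let $A=(I-\Lap_\nu^{1/2})_+$. Then $(I-A)^2\preceq\Lap_\nu$, so the first term of $\Psi(A,K)$ is at most $\sum_{i<j}\nu_{ij}\beta_{ij}$ on $\mathcal K$. The ordered singular values $\zeta_j$ of $B$ are at most the corresponding eigenvalues of $\Lap_\nu^{1/2}$, and $\tr B\le\sum_j\zeta_j$. Hence
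\[
\|A^*\|^2=n-2\tr B+\|B\|^2\ge\sum_j(1-\zeta_j)^2\ge\|A\|^2 .
\]
It follows that $\sup_{\mathcal K}\Psi(A,\cdot)\le\sup_{\mathcal K}\Psi(A^*,\cdot)\le V(L)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AF} E.~Acerbi and N.~Fusco. Semicontinuity problems in the calculus of variations. \emph{Arch. Rational Mech. Anal.} 86, 1984.
\bibitem{AH} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Donoho} D.~Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields} 99, 1994.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
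\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
\bibitem{GKK} L.-A.~Gottlieb, A.~Kontorovich and R.~Krauthgamer. Efficient regression in metric spaces via approximate Lipschitz extension. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{GK} L.-A.~Gottlieb and R.~Krauthgamer. A nonlinear approach to dimension reduction. \emph{Discrete Comput. Geom.} 54, 2015.
\bibitem{JZ} A.~Javanmard and L.~Zhang. The minimax risk of truncated series estimators for symmetric convex polytopes. \emph{ISIT}, 2012.
\bibitem{JN} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46, 2018.
\bibitem{Kirszbraun} M.~Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.} 22, 1934.
\bibitem{Klemela} J.~Klemel\"a. Asymptotic minimax risk for the white noise model on the sphere. \emph{Scand. J. Statist.} 26, 1999.
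\bibitem{Korostelev} A.~Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.} 38, 1993.
\bibitem{Liu} Y.~Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.
\bibitem{Lu} W.~Lu, J.~Ding, H.~Zhang and Q.~Lin. On the Pinsker bound of inner product kernel regression in large dimensions. Preprint, 2024.
\bibitem{MMR} K.~Makarychev, Y.~Makarychev and I.~Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. \emph{STOC}, 2019.
\bibitem{Neykov} M.~Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714, 2025.
\bibitem{PWX} R.~Pathak, M.~Wainwright and L.~Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52, 2024.
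\bibitem{Pinsker} M.~Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission} 16, 1980.
\bibitem{Stone} C.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{Talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZBKM} H.~Zaichyk, A.~Biess, A.~Kontorovich and Y.~Makarychev. Efficient Kirszbraun extension with applications to regression. arXiv:1905.11930, 2019.
\end{thebibliography}

\end{document}
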